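# A Sharp Dimension Threshold for Sparse Subspace Clustering by Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse subspace clustering by orthogonal matching pursuit (SSC-OMP) represents each data point greedily in terms of the others. For $N$ random points of density $\rho$ on $n$ random $d$-dimensional subspaces of $\mathbb R^D$, You, Robinson and Vidal proved that the representations are subspace preserving if $d/D<\log\rho/(96\log N)$ and $\rho$ is large. Their proof requires every greedy selection to be correct. We show that OMP recovers from its wrong selections, and succeeds over a much wider range. For $d\ge\log^4N$ and $\rho$ above a constant, all representations are subspace preserving when $d/D$ is below $1-\varepsilon$ times $\min\{\log\rho/\log(n\rho),\,2\log\rho/\log(n\rho^3)\}$. None is when $d/D$ exceeds $(1+\varepsilon)\log\rho/\log(n\rho)$. This gives the threshold with its exact constant when $n\ge\rho$, and within a factor $3/2$ for every $n$. In particular, for a fixed number of subspaces, a constant density suffices for any ratio $d/D<2/3$.

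## 1. Introduction

Trajectories of moving objects, images of faces under changing illumination, and many other kinds of data lie near a union of linear subspaces, one for each class. In *subspace clustering* we are given points $x_1,\dots,x_N\in\mathbb R^D$ on unknown subspaces $S_1,\dots,S_n$, and must group them by subspace.

**Sparse methods.** Sparse subspace clustering [2] writes each point as a sparse combination of the others and clusters the graph of coefficients. The combination can be found by basis pursuit (SSC-BP) or, more cheaply, by orthogonal matching pursuit (SSC-OMP) [1, 3]. The basic theoretical question is whether it uses only points of the correct subspace.

For random subspaces of dimension $d$ with $\rho d+1$ random points on each, You, Robinson and Vidal [1, Theorem 3] proved that SSC-OMP has this property, with probability at least $1-2d/N-Ne^{-\sqrt\rho d}$, if
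$$\frac dD<\frac{c^2(\rho)}{12}\,\frac{\log\rho}{\log N}.\tag{1}$$
Here $c^2(\rho)=1/8$ for large $\rho$. Since $N>d$, this forces $d/D\to0$ when $d$ grows at a fixed density.

**Paper contributions.** We treat the same algorithm and the same model, for $d\ge\log^4N$.

1. We prove a **sufficient** condition in which $\log N$ is replaced by $\log(n\rho)$, the constant $1/96$ by a number between $2/3$ and $1$, and the failure probability by $N^{-10}$ (Theorem 1).
2. We prove a **necessary** condition. Above $d/D=\log\rho/\log(n\rho)$, OMP fails for every data point (Theorem 2). The two conditions match when $n\ge\rho$.
3. These results take $\rho$ above a constant. We also remove the factor $\log d$ from (1) at **every density** $\rho>1$ (Theorem 3).

**Related work.** The closest result is (1). Other guarantees for SSC-OMP cover deterministic data [3, 7], fixed subspaces with random points [5], and noise [6]. For dependent subspaces, these guarantees all work by excluding wrong selections. For independent subspaces, [1, Theorem 1] shows that wrongly selected points end with zero coefficients, and our last step reuses that argument. In compressed sensing, extra iterations are known to repair wrong selections under restricted isometry [11, 12].

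We borrow two further ideas. Comparing OMP with a run on a reduced dictionary goes back to Tropp and Gilbert [9]. The Brownian structure of correlations with successive residuals was used by Fletcher and Rangan [10].

## 2. SSC by Orthogonal Matching Pursuit

**Definition 1.** A representation $x=\sum_jc_jx_j$ of a point $x\in S_h$ is *subspace preserving* if $x_j\in S_h$ whenever $c_j\ne0$.

SSC-OMP applies Algorithm 1 to each data point $x$, with the other $N-1$ points as the dictionary. It then runs spectral clustering on the symmetrized absolute coefficients. As in the analysis of [1], the data are noiseless and OMP runs until the residual vanishes.

> **Algorithm 1 (OMP).** For $k=0,1,\dots$:
>
> 1. Let $H_k$ be the orthogonal projector onto $\{a_0,\dots,a_{k-1}\}^\perp$, and put $q_k=H_kx$.
> 2. If $q_k=0$, put $k^*=k$ and return the expansion of $x$ in $a_0,\dots,a_{k-1}$.
> 3. Put $w_k=q_k/\|q_k\|$. Select a dictionary point $a_k$ that maximizes $|\langle a,w_k\rangle|$, and call the maximum $t_k$.

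When the dictionary spans $x$, each $t_k$ is positive and the selected points are linearly independent. Thus $k^*\le D$, and at most $d$ points are selected from any $d$-dimensional subspace.

## 3. Theoretical Analysis of SSC-OMP

We use the fully random model of [1, 4]. The subspaces $S_1,\dots,S_n$, $n\ge2$, are independent and uniformly distributed, of dimension $d$. Each $S_h$ carries $m+1$ independent points from the uniform law $\nu_h$ on its unit sphere. Here $m=\rho d$ and $N=n(m+1)$. We assume throughout that
$$\log^4N\le d<D,\tag{2}$$
and write
$$\alpha=d/D,\qquad \ell=\log\rho,\qquad \Gamma=\log(n\rho),\qquad \kappa=\Gamma/\ell>1 .$$

Fix a data point $x$, say in $S=S_1$. The other $m$ points of $S$ are *inliers*, and the remaining points are *outliers*. Let $G_k$ and $B_k$ be the sets of inliers and outliers among $a_0,\dots,a_{k-1}$. We write $P_V$ for the projector onto the span of $V$, and $P=P_S$.

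**Definition 2.** The *alignment* of the $k$th residual is $\theta_k=\|Pw_k\|^2$. The *unexplored region* at time $k$ is
$$K_k=\{a\in\mathbb R^D:\ |\langle a,w_i\rangle|\le t_i\ \text{ for all } i<k\}.$$

### 3.1. Random Subspace Model Below the Threshold

Fix $0<\varepsilon\le1/10$ and suppose that
$$\frac dD\le(1-\varepsilon)\min\left\{\frac{\log\rho}{\log(n\rho)},\ \frac{2\log\rho}{\log(n\rho^3)}\right\}=(1-\varepsilon)\min\left\{\frac1\kappa,\ \frac2{2+\kappa}\right\}.\tag{3}$$
Put
$$\theta_*=\min\{1,2(1-\alpha)\},\qquad \underline\theta=\theta_*-\varepsilon/2,\qquad b=d/\Gamma^{5/2}.$$
Condition (3) gives $\alpha<2/3$ and $\alpha\kappa\le\theta_*-\varepsilon$. Hence
$$\underline\theta\ge0.6,\qquad \underline\theta/\alpha\ge(1+\varepsilon/2)\kappa.\tag{4}$$

**Definition 3.** A time $k\le k^*$ is *regular* if $|B_i|\le b$ and $\theta_i\ge\underline\theta$ for all $i<k$.

The two requirements sustain each other. In the next two lemmas we assume (3) and $\rho\ge\rho_0(\varepsilon)$. "With high probability" (w.h.p.) means with probability $1-O(N^{-15})$.

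**Lemma 1.** *W.h.p., $|B_k|\le b$ at every regular time $k$.*

Informally, at most $d$ of the $\rho d$ inliers are selected, so the explored region $K_k^c$ has inlier mass at most about $1/\rho$. Correlations with the residual have variance $\theta_k/d$ for inliers and about $1/D$ for outliers. The outlier mass of the same region should therefore be at most about $\rho^{-\underline\theta/\alpha}$. By (4), this leaves room for far fewer than $d$ outliers.

**Lemma 2.** *W.h.p., $\theta_k\ge\underline\theta$ at every regular time $k<k^*$ with $|B_k|\le b$.*

A wrong selection pushes the residual out of $S$. The proof shows that typical correct selections pull it back whenever its alignment is below $\theta_*$. Together the lemmas give the main result.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\rho_0(\varepsilon)$ with the following property. If $\rho\ge\rho_0$ and (2) and (3) hold, then with probability at least $1-N^{-10}$ OMP returns a subspace-preserving representation of every data point. Each run takes at most $d+d/\log^{5/2}(n\rho)$ iterations.*

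For fixed $n$, the minimum in (3) tends to $2/3$ as $\rho$ grows. Any ratio $d/D<2/3$ is therefore allowed at a density independent of $d$. At the top of this range, every two subspaces share almost half of their dimensions.

### 3.2. Random Subspace Model Above the Threshold

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\rho_0(\varepsilon)$ with the following property. If $\rho\ge\rho_0$, (2) holds, and*
$$\frac dD\ge(1+\varepsilon)\frac{\log\rho}{\log(n\rho)},\tag{5}$$
*then with probability at least $1-N^{-10}$ no data point receives a subspace-preserving representation. Each run selects at most $\varepsilon d$ points of the correct subspace.*

When $n\ge\rho$, the first term in (3) is the minimum. SSC-OMP then passes from success for all points to failure for all points at $d/D=\log\rho/\log(n\rho)$. When $n<\rho$, the two critical ratios differ by a factor of at most $3/2$.

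### 3.3. Random Subspace Model at Arbitrary Density

**Theorem 3.** *For every $\rho>1$ there are $c_1(\rho)>0$ and $N_0(\rho)$ with the following property. If $N\ge N_0$, (2) holds, and $d/D\le c_1/\log n$, then with probability at least $1-N^{-10}$ OMP returns a subspace-preserving representation of every data point.*

All proofs are in the appendices.

## 4. Relationships with Other Methods

**Other results for SSC-OMP.** Condition (3) allows a dimension larger than (1) does by a factor of at least $64(1-\varepsilon)\log N/\log(n\rho)$. This factor is unbounded when $n\rho=d^{o(1)}$. Also, the failure bound of [1] contains $2d/N\approx2/(n\rho)$, which does not vanish for fixed $n$ and $\rho$.

The guarantee of [5] applies to arbitrary fixed subspaces and needs affinity $O(\sqrt{\log\rho}/\log N)$. Random subspaces have affinity about $\sqrt{d/D}$, so in our model it needs $d/D=O(\log\rho/\log^2N)$.

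**Basis pursuit.** Soltanolkotabi and Candès [4] proved that (1) suffices for SSC-BP. Theorem 1 thus gives SSC-OMP a wider range than that guarantee. We make no claim about the true threshold of SSC-BP.

**Other greedy methods.** The nearest subspace neighbor method of Park, Caramanis and Sanghavi [8] succeeds at a small constant ratio $d/D$ when, for example, $n=d$ and $\rho\approx\log^3d$. By Theorem 2, SSC-OMP fails there. The gap between the two methods is therefore not an artifact of their analyses.

## 5. Conclusion and Future Work

Following OMP through its wrong selections shows that its success on random subspaces is governed by $\log\rho/\log(n\rho)$. The constant is exact for $n\ge\rho$ and remains open for $n<\rho$. We have not optimized $\rho_0$. We do not treat $d<\log^4N$, where $\log(n\rho)$ and $\log N$ have the same order. The cancellation of wrong coefficients needs noiseless data, and connectivity of the resulting graph is a separate question.

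# Appendices

Except in Appendix F, we fix $\varepsilon\le1/10$, which loses no generality, and take $\rho$ large. The notation $o(\cdot)$ refers to $\rho\to\infty$, uniformly in the other parameters. Constants in $O(\cdot)$ may depend on $\varepsilon$. Put
$$\Delta=20\log N,\qquad b'=d/\ell^2 .$$
By (2) and $\ell\le\Gamma\le\log N$, we have $\Delta=o(b)$, $b\le b'$ and $b\Gamma=o(d/\ell)$.

Each high-probability event below covers all times at once. Regularity is used only deterministically on these events, and we never condition on it.

## A. Probabilistic Tools

We use [13, Lemma 2.2]. Let $a$ be a unit vector and $V$ an $r$-dimensional subspace of $\mathbb R^p$, one fixed and the other uniformly distributed. Then
$$\Pr\{\|P_Va\|^2\ge\lambda r/p\}\le(\lambda e^{1-\lambda})^{r/2}\qquad(\lambda>1),\tag{A.1}$$
and the same bound holds for $\{\|P_Va\|^2\le\lambda r/p\}$ when $\lambda<1$. Gaussian concentration and the inequalities of Slepian, Sudakov and Lévy are used in their standard forms [14].

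For a finite set $Y$, define its *width* by $\omega(Y)=\mathbb E_g\max_{y\in Y}|\langle g,y\rangle|$, where $g$ is an auxiliary standard Gaussian vector. Orthogonal projections do not increase width. A *block* is a set of times $\{k:e^{-l-1}<\|q_k\|\le e^{-l}\}$, for $l=0,1,\dots$

**Lemma A.1.**

*(a) If $\|P_{S_h}y\|\le\sigma$ for all $y\in Y$ and $t\sqrt{d-1}\ge\omega(Y)$, then*
$$\nu_h\{\max_{y\in Y}|\langle a,y\rangle|\ge t\}\le2\exp\left(-\frac{(t\sqrt{d-1}-\omega(Y))^2}{2\sigma^2}\right).$$

*(b) Fix $\eta\in[0,1)$. Let $v_1,\dots,v_r\in S_h$ be unit vectors with pairwise inner products at most $\eta$. If $\nu_h\{\max_i|\langle a,v_i\rangle|>t\}\le p$, where $1/N\le p=o(1)$, then*
$$dt^2\ge(2-o(1))(1-\eta)\log(r/p).$$

*(c) For every run, $\omega(\{H_ky:y\in Y,\ k\le k^*\})\le2\omega(Y)$. The vectors $w_k$ from any $r$ blocks have width at most $5+\sqrt{2\log r}$.*

*Proof.* (a) The direction of $P_{S_h}g$ has law $\nu_h$. Independently, its norm is at least $\sqrt{d-1}$ with probability at least $1/2$, since the median of $\chi^2_d$ exceeds $d-1$ [15]. Apply Gaussian concentration to $\max_y|\langle g,P_{S_h}y\rangle|$.

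(b) Put $\tau=(\sqrt d+d^{1/4})t$. Concentration of the norm gives
$$\Pr\{\max_i\langle g,v_i\rangle>\tau\}\le p+e^{-\sqrt d/2}\le2p.$$
Compare with $\sqrt\eta\,g_0+\sqrt{1-\eta}\,g_i$, for independent standard normals $g_i$. By Slepian's inequality the left side is at least $\frac12(1-e^{-r\psi})$, where $\psi=\Pr\{g_1>\tau/\sqrt{1-\eta}\}$. Hence $\psi\le8p/r$, and the normal tail estimate gives the claim.

(c) The vectors $H_{k^*}g,\dots,H_0g=g$ are partial sums of independent symmetric vectors. Lévy's inequality gives the first claim. In a block starting at $k_0$ we have $w_k=H_kq_{k_0}/\|q_k\|$, so the block has width at most $2e\sqrt{2/\pi}<5$. Gaussian concentration bounds the maximum over $r$ blocks. ∎

For $J\subseteq\{1,\dots,n\}$, let $\mathcal F_k^J$ be generated by the subspaces, $x$, all points of the $S_h$ with $h\notin J$, and $a_0,\dots,a_{k-1}$ with their indices. Up to ties of probability zero, this history constrains each remaining point only to lie in $K_k$. Therefore:

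> **(A.2)** Given $\mathcal F_k^J$, the unselected dictionary points of the subspaces $S_h$, $h\in J$, are independent, with laws $\nu_h(\cdot\mid K_k)$.

**Lemma A.2.** *Let $\rho>1$ be arbitrary and $d\ge7$.*

*(a) W.h.p., for all $k\le k'\le k^*$,*
$$\sum_h\nu_h(K_k\setminus K_{k'})\le\sum_h\log\frac{\nu_h(K_k)}{\nu_h(K_{k'})}\le\frac{2(k'-k+\Delta)}{m-d}.$$

*(b) Let $A_i$ be Borel sets determined by $\mathcal F_i^J$, and put $U_k=\bigcup_{i<k}\{a\in A_i:|\langle a,w_i\rangle|>t_i\}$. Let $\chi>0$. Given $\mathcal F_0^J$, with probability at least $1-e^{-\chi}$, for all $k\le k^*$,*
$$\#\{i<k:\ a_i\in A_i,\ a_i\text{ comes from some }S_h,\ h\in J\}\le\chi+2m\sum_{h\in J}\frac{\nu_h(U_k)}{\nu_h(K_k)}.$$

*Proof.* Condition on $\mathcal F_k^J$, with $k<k^*$. Let $F$ be the distribution function of $t_k$. For an unrevealed point $x_j\in S_h$, let $F_j$ be that of $|\langle x_j,w_k\rangle|$. It is continuous on $(0,\infty)$, and $F_j(t_k)=\nu_h(K_{k+1})/\nu_h(K_k)$.

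(a) Take $J=\{1,\dots,n\}$. Since $\langle w_k,x\rangle>0$, we have $Pw_k\ne0$, so $F=\prod_jF_j$ is continuous everywhere. Thus $E_k=-\log F(t_k)$ is a standard exponential variable given the past. Each subspace has at least $m-d$ unselected dictionary points, so
$$E_k\ge(m-d)\sum_h\log\frac{\nu_h(K_k)}{\nu_h(K_{k+1})}.$$
Extend the sequence past $k^*$ by independent exponentials. Since $\mathbb Ee^{E_k/2}=2$, a sum of $r$ consecutive terms exceeds $2(r+\Delta)$ with probability at most $e^{-\Delta}$. A union bound over $k,k'$ proves the second inequality. The first is elementary.

(b) We use the usual exponential supermartingale of a counting process. Let $Y_k$ indicate that step $k$ is counted. Where $F(t)>0$, put
$$\Lambda(t)=\sum_j\int_{(t,\infty)}\frac{\Pr\{x_j\in A_k,\ |\langle x_j,w_k\rangle|\in dt'\}}{F_j(t')}.$$
This function is continuous, and $\Pr\{Y_k=1,\,t_k\in dt\}=-F\,d\Lambda$ by independence. Hence
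$$\mathbb E\,e^{Y_k-(e-1)\Lambda(t_k)}=\int e^{-(e-1)\Lambda}\big(dF-(e-1)F\,d\Lambda\big)=\int d\big(Fe^{-(e-1)\Lambda}\big)\le1 .$$
The products of these factors form a nonnegative supermartingale. It stays below $e^\chi$ with probability at least $1-e^{-\chi}$. Finally,
$$\Lambda(t_k)\le(m+1)\sum_{h\in J}\frac{\nu_h(A_k\cap K_k\setminus K_{k+1})}{\nu_h(K_{k+1})}.$$
The sets in the numerators are disjoint for different $k$, and the denominators decrease. Sum over the steps and use $(e-1)(m+1)\le2m$. ∎

**Lemma A.3.** *Fix $\beta\in(0,1)$ depending only on $\varepsilon$. W.h.p. the following hold.*

*(a) $\|PP_B\|^2\le(1+o(1))\alpha$ for every set $B$ of at most $b$ outliers.*

*(b) If $k<k^*$, $h\ge2$, and at most $b'$ of $a_0,\dots,a_{k-1}$ come from $S_h$, then $\|P_{S_h}w_k\|^2=(1+o(1))\alpha$.*

*(c) If $k<k^*$ and $|G_k|\le b'$, then $\theta_k\le2\|q_k\|^2+2\alpha$.*

*(d) If $|G_k|\le(1-\beta)d$ and $k\le D-\beta d$, then $\|q_k\|\ge\exp(-10\Gamma/(\alpha\beta))$.*

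*Proof.* For (a)–(c) put $\eta=\ell^{-1/4}$. With $\lambda=1\pm\eta$ and $r\ge d/2$, the bound (A.1) is at most $e^{-cd/\sqrt\ell}$ for an absolute $c>0$. This permits a union bound over $N^2e^{O(d/\ell)}$ cases.

(a) The subspace $S$ is independent of the outliers. The $\eta$-nets of the unit spheres of all the spans contain $e^{O(b\Gamma)}$ vectors in total. Apply (A.1) to each.

(b) Fix an index set $E$ of at most $b'$ points of $S_h$. There are $e^{O(b'\ell)}$ choices. Run OMP with the other points of $S_h$ deleted. Given the points of $E$, the space $V=S_h\cap E^\perp$ is uniform in $E^\perp$ and independent of this run. So each residual direction $w\perp E$ of this run satisfies
$$\|P_{S_h}w\|^2=\|P_Vw\|^2=(1+o(1))\frac{d-|E|}{D-|E|}=(1+o(1))\alpha .$$
If $E$ is the set selected from $S_h$ by time $k$ in the true run, the two runs agree up to time $k$.

(c) Repeat the argument with a set $E$ of inliers and $V=S\cap(E\cup\{x\})^\perp$. It gives $\|P_Vw_k\|^2\le2\alpha$ for $E=G_k$. Also, (A.1) gives $\|x-P_Ex\|^2\ge1/2$ for all such $E$. Since $w_k\perp G_k$ and $\langle w_k,x\rangle=\|q_k\|$,
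$$\theta_k=\|P_Vw_k\|^2+\|q_k\|^2/\|x-P_{G_k}x\|^2 .$$

(d) Fix an index set $T$ of size at most $D-\beta d$ whose set $G$ of inliers has size at most $(1-\beta)d$. Consider the two factors
$$\|x-P_Gx\|^2\qquad\text{and}\qquad\|x-P_Tx\|^2/\|x-P_Gx\|^2 .$$
Each has the law in (A.1), with $r\ge\beta d$ and $p\le D$. For the second, this holds because the law of the outliers is invariant under rotations fixing $G$. Put $\tau=10\Gamma/(\alpha\beta)$. Each factor is below $e^{-\tau}$ with probability at most
$$\big(e^{1-\tau}/(\alpha\beta)\big)^{\beta d/2}\le e^{-5D\Gamma/2}.$$
There are at most $(N/d)^De^d\le e^{2D\Gamma}$ sets $T$. ∎

## B. Proof of Lemma 1

Let $k$ be regular. Then $k\le d+b+1\le2d$, and Lemma A.2(a) gives
$$\sum_h\nu_h(K_k^c)\le12/\rho.\tag{B.1}$$
In particular, $\nu_h(K_k)\ge1/2$ for all $h$. Put $v_i=Pw_i/\sqrt{\theta_i}$. Lemma A.1(b), applied to the single vector $v_i$, gives
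$$dt_i^2\ge(2-o(1))\theta_i\ell\qquad(i<k).\tag{B.2}$$

We need a stronger bound that can be summed over blocks. In each block meeting $[0,k)$, choose a time $i<k$ with the smallest $t_i$. Label the chosen times so that $t_{(1)}\le t_{(2)}\le\cdots$.

For $i\le i'$ we have $\langle w_i,w_{i'}\rangle=\|q_{i'}\|/\|q_i\|$. The Gram matrix of the $w_{(r)}$ thus has row sums at most $1+2/(1-e^{-1})<5$. Consequently, for each $r'$,
$$\sum_r\langle v_{(r')},v_{(r)}\rangle^2\le5/0.6<9 .$$
At most $9/\eta^2$ terms of this sum exceed $\eta^2$. From $v_{(1)},\dots,v_{(r)}$ we can therefore greedily extract at least $\eta^2r/9$ vectors with pairwise absolute inner products at most $\eta$.

If $a\in S$ has $|\langle a,v\rangle|>t_{(r)}/\sqrt{\underline\theta}$ for an extracted vector $v$, then $a\notin K_k$. Take $\eta=\varepsilon/10$. By (B.1) and Lemma A.1(b),
$$dt_{(r)}^2\ge(2-o(1))(1-\varepsilon/10)\,\underline\theta\,\log(r\rho).$$

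Now let $h\ge2$. By Lemma A.3(b), $\|P_{S_h}w_i\|^2\le(1+o(1))\alpha$ for $i<k$. Apply Lemma A.1(a) to each block, whose width is at most $5$, and then use (4):
$$\nu_h(K_k^c)\le2\sum_re^{-(1-o(1))dt_{(r)}^2/(2\alpha)}\le2\sum_{r\ge1}(r\rho)^{-(1+\varepsilon/4)\kappa}=O\big((n\rho)^{-1-\varepsilon/4}\big).$$
Lemma A.2(b), with $J=\{2,\dots,n\}$, $A_i=\mathbb R^D$ and $\chi=\Delta$, yields
$$|B_k|\le\Delta+O(de^{-\varepsilon\Gamma/4})\le b .\qquad∎$$

## C. Proof of Lemma 2

Let $k<k^*$ be regular, with $|B_k|\le b$. Define
$$R_i=S\cap G_i^\perp,\qquad\bar w_i=(I-P)w_i,\qquad f_i=\|\bar w_i\|^2=1-\theta_i,\qquad u_i=H_i\bar w_i .$$

### C.1. Two geometric inequalities

For $i\le k$ there is $y\in\operatorname{span}B_i$ with $w_i+y\in S$. Then $\bar w_i=-(I-P)y$ and $\langle\bar w_i,y\rangle=-f_i$. By Lemma A.3(a),
$$f_i\ge(1-\alpha-o(1))\|y\|^2\ge\|y\|^2/4 .$$
Since $w_i\perp y$, we have $f_i=\langle Pw_i,y\rangle$. Also $Pw_i\in R_i$. It follows that
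$$f_i\le4\|P_{R_i}P_{B_i}\|^2.\tag{C.1}$$
Next, $H_iw_i=w_i$ and $H_iy=0$. Hence
$$\langle Pw_i,u_i\rangle=\|(I-H_i)\bar w_i\|^2\ge\frac{\langle\bar w_i,y\rangle^2}{\|y\|^2}\ge(1-\alpha-o(1))f_i.\tag{C.2}$$
If $y=0$, the two ends of (C.2) both vanish.

If $\alpha\le\varepsilon/10$, then (C.1) and Lemma A.3(a) give $f_k\le\varepsilon/2$, and we are done. Assume from now on that $\alpha>\varepsilon/10$. By (3), $\Gamma=O(\ell)$.

Let $k_1=\lfloor(1-\beta)d\rfloor$, where $\beta=\beta(\varepsilon)<1/10$ is chosen at the end. By Lemma A.3(d), the times $i<k_1$ occupy $O(\ell)$ blocks. Lemma A.1(c) then gives
$$\omega(\{w_i,u_i:i<k_1\})=O(\sqrt{\log\ell})=o(\sqrt\ell).\tag{C.3}$$
The same bound holds for their projections by $P$, and for combinations of two such vectors with bounded coefficients.

Put $M_i=d\max\{\langle a_i,w_i\rangle^2,\langle a_i,u_i\rangle^2\}$. W.h.p., every $i<k_1$ with $\min_h\nu_h(K_i)\ge1/2$ satisfies
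$$M_i\le100\log N,\qquad\|H_ia_i\|^2\ge\beta/2,\qquad\|H_ia_i\|^2\le\frac{2\dim R_i}d\ \text{ if $a_i$ is an inlier}.\tag{C.4}$$
Indeed, by (A.2) each unselected point of $S_h$ has conditional density at most $2$ with respect to $\nu_h$. Apply (A.1) to the lines through $P_{S_h}w_i$ and $P_{S_h}u_i$, to $S_h\cap\operatorname{range}H_i$, and to $R_i$. The last two spaces have dimension at least $\beta d$, and $\|H_ia\|\le\|P_{R_i}a\|$ for $a\in S$. A union bound over points and times proves (C.4).

### C.2. Early iterations: $k\le k_1$

Put $e_i=H_ia_i/\|H_ia_i\|$ and $\gamma_i=\langle e_i,w_i\rangle^2=t_i^2/\|H_ia_i\|^2$. Then $w_{i+1}=(w_i-\langle e_i,w_i\rangle e_i)/\sqrt{1-\gamma_i}$. Projecting onto $S^\perp$ and squaring gives
$$f_{i+1}-f_i=\frac{\gamma_i}{1-\gamma_i}\left(f_i-2\frac{\langle a_i,u_i\rangle}{\langle a_i,w_i\rangle}+\|(I-P)e_i\|^2\right).\tag{C.5}$$
By (C.4), both $\gamma_i$ and $|f_{i+1}-f_i|$ are $O(M_i/d)=o(1)$.

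Let $\mu_i=\langle Pw_i,u_i\rangle/\theta_i$ and $\delta=\varepsilon^2/40$. Define
$$A_i=\{a:\ |\langle a,u_i-\mu_iw_i\rangle|>\delta|\langle a,w_i\rangle|\}.$$
Call step $i$ *typical* if $a_i$ is an inlier outside $A_i$. Put $\pi_i=\|(I-P)e_i\|^2$ at typical steps, and $\pi_i=1$ at the others.

Suppose $\theta_i\le\theta_*-\varepsilon/4$. Then $f_i\ge\varepsilon/4$, and (C.2) gives
$$2\mu_i-f_i\ge(\varepsilon/4-o(1))f_i\ge2\delta .$$
At a typical step, the first two terms in the bracket of (C.5) then have a nonpositive sum. Thus, at any step,
$$\theta_i\le\theta_*-\varepsilon/4\quad\Longrightarrow\quad f_{i+1}-f_i\le O(\pi_iM_i/d).\tag{C.6}$$

*The weights have sum $O(b)$.* The vector $\tilde u_i=P(u_i-\mu_iw_i)$ is orthogonal to $Pw_i$ and has norm at most $1$. So
$$y_i^\pm=\frac{Pw_i\pm\delta\theta_i\tilde u_i}{\sqrt{\theta_i(1+\delta^2\theta_i)}}$$
has norm at most $1$. If $a\in S\cap A_i$ and $|\langle a,w_i\rangle|>t_i$, then (B.2) gives
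$$d\max_\pm\langle a,y_i^\pm\rangle^2\ge(1+\delta^2\theta_i)\,dt_i^2/\theta_i\ge(2-o(1))(1+0.6\delta^2)\ell .$$
By (C.3) and Lemma A.1(a), the set $U_k$ of Lemma A.2(b) has $\nu_1(U_k)\le\rho^{-1-\delta^2/2}$. That lemma, with $J=\{1\}$, bounds the number of atypical inlier steps by $\Delta+4d\rho^{-\delta^2/2}\le b$. There are at most $b$ outlier steps. Finally,
$$\sum_{i<k}\|(I-P)e_i\|^2=\|(I-P)(I-H_k)\|_F^2\le b,$$
because this matrix is a contraction of rank at most $|B_k|$. Hence $\sum_{i<k}\pi_i\le3b$.

*Large values of $M_i$ are rare.* For each integer $r\in[6\Gamma,100\log N]$, apply Lemma A.2(b) with $J=\{1,\dots,n\}$ and the sets
$$\{a:\ d\max(\langle a,w_i\rangle^2,\langle a,u_i\rangle^2)\ge r\}.$$
By (C.3) and Lemma A.1(a), their union over $i<k$ has $\nu_h$-measure at most $2e^{-r/3}$. So at most $\Delta+8Ne^{-r/3}$ steps have $M_i\ge r$. Summing over $r$,
$$\sum_{i<k}(M_i-7\Gamma)_+=O(\log^2N+Ne^{-2\Gamma})=o(d).$$

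The two estimates give $\sum_{i<k}\pi_iM_i\le21b\Gamma+o(d)=o(d)$. Let $i_0\le k$ be the last time with $\theta_{i_0}>\theta_*-\varepsilon/4$, which exists since $\theta_0=1$. If $i_0<k$, step $i_0$ changes the alignment by $o(1)$. By (C.6), the later steps together lower it by at most $o(1)$. Therefore $\theta_k\ge\theta_*-\varepsilon/4-o(1)\ge\underline\theta$.

### C.3. Late iterations: $k>k_1$

We show that $R_{k_1}$ is almost orthogonal to every small set of outliers, and then use (C.1). Let $\mathcal Z$ be a union of $1/2$-nets of the unit spheres of $\operatorname{span}B$, over all sets $B$ of at most $b$ outliers. It depends only on the outliers, and $|\mathcal Z|=e^{O(b\Gamma)}$.

Fix an integer $s\in[d/2,(1-2\beta)d]$. Put $j=d-s$ and $L=\lceil40j/\ell\rceil$. Then $L=o(j)$, $b\Gamma=o(L)$ and $s+L\le k_1$. Also $\dim R_i\le j+L+b\le2j$ for $s-L\le i\le s$. We study the steps in $[s,s+L)$ and the region
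$$W=\{a:\ |\langle a,w_i\rangle|>t_i\ \text{ for some } s\le i<s+L\}.$$

*Step 1: $\nu_1(W)\le9L/m$.* At least $L/2$ steps in $[s-L,s)$ select inliers. Each has $\gamma_i\ge\ell/(4j)$, by (B.2) and (C.4). Hence $\|q_s\|^2\le e^{-5}\|q_{s-L}\|^2$.

For $i<s-L$ and $s\le i'<s+L$, it follows that $0\le\langle w_i,w_{i'}\rangle\le0.1$. Since $f_i,f_{i'}\le0.4$, we get $|\langle v_i,v_{i'}\rangle|\le0.5/0.6$. So $(v_i\pm v_{i'})/2$ has squared norm at most $11/12$.

By (B.2), each $a\in S\cap W\setminus K_{s-L}$ has squared inner product at least $(2-o(1))\ell/d$ with one of these vectors. Lemma A.1(a) and (C.3) give
$$\nu_1(W\setminus K_{s-L})\le\rho^{-12/11+o(1)}=o(L/m).$$
The rest of $W$ lies in $K_{s-L}\setminus K_{s+L}$. By Lemma A.2(a), it has measure at most $4(2L+\Delta)/m$.

*Step 2: $W$ is not concentrated near a hyperplane.* This is a weak spherical form of Šidák's inequality [16]. Let $z'\in S$ be a unit vector, $\xi=10^{-4}$, and $A=\{a:|\langle a,z'\rangle|\le\xi/\sqrt d\}$. We claim that, for an absolute $c>0$,
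$$\nu_1(W\cap A)\le8\xi\,\nu_1(W)+e^{-cd}.\tag{C.7}$$

Let $V$ be spanned by $z'$ and the vectors of $S$ orthogonal to $z',w_s,\dots,w_{s+L-1}$. Then $\dim V\ge d-L$. Draw $a$ from $\nu_1$ and condition on $a-P_Va$. Except with probability $e^{-cd}$, we have $\|P_Va\|^2\ge1/2$. In that case $\zeta=\langle a,z'\rangle$ is conditionally symmetric with density at most $\sqrt d$, so $A$ has conditional probability at most $2\xi$.

Each $\langle a,w_i\rangle$, $s\le i<s+L$, is now an affine function of $\zeta$. Thus $a\notin W$ exactly when $\zeta$ lies in a certain interval. If this interval contains $[-\xi/\sqrt d,\xi/\sqrt d]$, then $W\cap A$ has conditional probability zero. Otherwise the interval misses a half-line starting in that range, and $W$ has conditional probability at least $1/2-\xi\ge1/4$. This proves (C.7).

For $z\in\mathcal Z$ with $P_{R_s}z\ne0$, take $z'=P_{R_s}z/\|P_{R_s}z\|$. This vector is determined by $\mathcal F_s^{\{1\}}$. Apply Lemma A.2(b) with $J=\{1\}$ and $\chi=L/8$, using $A$ at the steps in $[s,s+L)$ and the empty set elsewhere. Since $\log|\mathcal Z|=o(L)$, its conclusion holds w.h.p. for all $z$ and $s$. The number of inliers selected from $A$ in these steps is then at most
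$$L/8+4m\big(72\xi L/m+e^{-cd}\big)\le L/4 .$$
So at least $L/2$ inliers selected in $[s,s+L)$ satisfy $|\langle a,z'\rangle|>\xi/\sqrt d$.

*Step 3: an operator norm bound.* Let $X$ have columns $P_{R_s}a$, where $a$ runs over the inliers selected in $[s,s+L)$. We claim that w.h.p. $\|X\|^2\le C_0j/d$ for an absolute constant $C_0$.

Condition on $\mathcal F_s^{\{1\}}$, on the event that $\nu_1(K_s)\ge1/2$ and $\dim R_s\le2j$. Let $v\in R_s$ be a unit vector. Comparison with a Gaussian by Jensen's inequality gives $\int e^{d\langle a,v\rangle^2/4}\,d\nu_1\le\sqrt2$. By (A.2), any fixed $L$ unselected inliers therefore satisfy
$$\Pr\Big\{d\sum_a\langle a,v\rangle^2>C_0j/4\Big\}\le3^Le^{-C_0j/16}.$$
There are at most $(em/L)^L\le e^{2L\ell}\le e^{81j}$ such sets. The unit sphere of $R_s$ has a $1/2$-net of size at most $5^{2j}$. For a large absolute $C_0$, a union bound proves the claim with failure probability at most $e^{-j}$.

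*Step 4: contraction.* The space $R_{s+L}$ is the orthogonal complement of $\operatorname{range}X$ in $R_s$. By Steps 2 and 3,
$$\|P_{\operatorname{range}X}\,z'\|^2\ge\frac{\|X^\top z'\|^2}{\|X\|^2}\ge\frac{c_0L}j,\qquad c_0=\frac{\xi^2}{2C_0}.$$
Hence, for every $z\in\mathcal Z$,
$$\|P_{R_{s+L}}z\|^2\le\Big(1-\frac{c_0L}j\Big)\|P_{R_s}z\|^2\le\Big(\frac{j-L}j\Big)^{c_0/2}\|P_{R_s}z\|^2 .$$
Iterate from $s=\lceil d/2\rceil$ until $s$ exceeds $(1-2\beta)d$. The product telescopes and gives $\|P_{R_{k_1}}z\|^2\le(5\beta)^{c_0/2}$.

Since $c_0$ is absolute, we may fix $\beta=\beta(\varepsilon)$ so that this is at most $\varepsilon/32$. As $R_k\subseteq R_{k_1}$, the net property gives $\|P_{R_k}P_{B_k}\|^2\le\varepsilon/8$. By (C.1), $\theta_k\ge1-\varepsilon/2\ge\underline\theta$. ∎

## D. Proof of Theorem 1

Time $0$ is regular. By Lemmas 1 and 2, if $k<k^*$ is regular then so is $k+1$. Thus $k^*$ is regular, and Lemma 1 gives $|B_{k^*}|\le b$. In particular, $k^*\le d+b$.

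The part of the final expansion of $x$ carried by outliers lies in $S\cap\operatorname{span}B_{k^*}$. This intersection is $\{0\}$, because $\|PP_{B_{k^*}}\|<1$ by Lemma A.3(a). The selected points are linearly independent, so every outlier has coefficient zero. A union bound over the $N$ choices of $x$ completes the proof. ∎

## E. Proof of Theorem 2

From $1>\alpha\ge(1+\varepsilon)\ell/\Gamma$ we get $D\le\Gamma d$ and $n\ge e^{\varepsilon\Gamma/2}$. Put $\beta=\varepsilon/2$. We show by induction that w.h.p. $|G_k|\le b'$ for all $k\le\min\{k^*,D-\beta d\}$. Assume this for all $i<k$.

By Lemma A.2(a), $\sum_h\nu_h(K_k^c)\le8\Gamma/\rho$. At most $D$ points have been selected. By averaging, some $h\ge2$ both satisfies
$$\nu_h(K_k^c)\le\frac{24\Gamma}{(n-1)\rho}\le48\Gamma e^{-\Gamma}$$
and has at most $3D/(n-1)\le b'$ selected points. Lemmas A.3(b) and A.1(b), applied in this $S_h$, give
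$$dt_i^2\ge(2-o(1))\alpha\Gamma\qquad(i<k).$$

Put $Q=(1-\varepsilon/4)\alpha\Gamma\ge(1+\varepsilon/2)\ell$. On block $l$, Lemma A.3(c) gives $\theta_i\le\sigma_l^2:=\min\{1,2e^{-2l}+2\alpha\}$. By Lemma A.3(d), there are $O(\Gamma/\alpha)=O(Q/\alpha^2)$ blocks. Lemma A.1(a) yields
$$\nu_1(K_k^c)\le2\sum_le^{-Q/\sigma_l^2}.$$
The blocks with $e^{-2l}\ge\alpha$ contribute at most
$$2\sum_{l\ge0}\exp\big(-Q\max\{1,e^{2l}/4\}\big)=O(e^{-Q}).$$
The others contribute
$$O(Q/\alpha^2)\exp\big(-Q\max\{1,1/(4\alpha)\}\big)=O(Qe^{-Q}).$$
Thus $\nu_1(K_k^c)\le\rho^{-1-\varepsilon/4}$. Lemma A.2(b), with $J=\{1\}$ and $A_i=\mathbb R^D$, gives $|G_k|\le\Delta+4d\rho^{-\varepsilon/4}\le b'$. This completes the induction.

Since $k^*\le D$, we conclude that $|G_{k^*}|\le b'+\beta d+1\le\varepsilon d$. Almost surely, $x$ is not in the span of fewer than $d$ inliers, and no outlier lies in $S$. The output represents $x$ exactly, so it is not subspace preserving. Take a union bound over $x$. ∎

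## F. Proof of Theorem 3

Here $\rho>1$ is fixed, $N$ is large, and $c_1$ is small. The positive constants $c,c',C$ depend only on $\rho$ and may change from line to line. Lemmas A.1(a), A.1(c) and A.2 do not need $\rho$ to be large.

Redefine $b=d/(2\log(2n))\le d/2$. There are at most $e^{Cd}$ index sets of size at most $b$. Repeat the proofs of Lemma A.3(a) and (b) with $1/2$-nets and with $\lambda$ a large constant in (A.1). W.h.p., whenever $|B_i|\le b$,
$$\|PP_{B_i}\|^2\le C\alpha,\qquad\text{and}\qquad\|P_{S_h}w_i\|^2\le C\alpha\quad(h\ge2,\ i<k^*).$$
Since $\alpha$ is small, the derivation of (C.1) applies and gives $\theta_i\ge0.6$ at these times.

Suppose $|B_i|\le b$ for all $i<k$. Then $k\le2d$, and Lemma A.2(a) gives $\nu_h(K_k)\ge e^{-6/(\rho-1)}$ for all $h$. Define $t_{(r)}$ as in Appendix B and extract vectors with $\eta=1/2$. We obtain at least $r/36$ unit vectors $v\in S$, at mutual distance at least $1$, such that
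$$\nu_1\{\max_v|\langle a,v\rangle|\le2t_{(r)}\}\ge c .$$
For large $d$, it follows that $\Pr\{\max_v|\langle g,v\rangle|\le4\sqrt d\,t_{(r)}\}\ge c/2$. The normal density is bounded, so $\sqrt d\,t_{(r)}\ge c$. Sudakov's inequality and Gaussian concentration also give $\sqrt d\,t_{(r)}\ge c\sqrt{\log r}-C$. Together these yield
$$dt_{(r)}^2\ge c\log(2r).$$

Split each block into at most $C/\alpha$ intervals on which $\|q_i\|^2$ varies by a factor of at most $1+\alpha$. On such an interval $[i_0,i_1]\subseteq[0,k)$,
$$q_i=q_{i_1}+H_i(q_{i_0}-q_{i_1}),\qquad\|q_{i_0}-q_{i_1}\|^2\le\alpha\|q_{i_1}\|^2 .$$
By Lemma A.1(c), for $h\ge2$ the vectors $P_{S_h}w_i$ of this interval have width at most $C\sqrt\alpha$. Applying Lemma A.1(a) to them gives
$$\nu_h(K_k^c)\le\frac C\alpha\sum_{r\ge1}(2r)^{-c/\alpha}\le e^{-c'/\alpha}\le n^{-c'/c_1}.$$
By Lemma A.2(b), $|B_k|\le\Delta+Cd\,n^{1-c'/c_1}\le b$ if $c_1$ is small enough. By induction $|B_{k^*}|\le b$, and the last paragraph of Appendix D finishes the proof. ∎

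## References

[1] C. You, D. P. Robinson, R. Vidal. Scalable sparse subspace clustering by orthogonal matching pursuit. *CVPR*, 2016. arXiv:1507.01238.

[2] E. Elhamifar, R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[3] E. L. Dyer, A. C. Sankaranarayanan, R. G. Baraniuk. Greedy feature selection for subspace clustering. *J. Mach. Learn. Res.*, 2013.

[4] M. Soltanolkotabi, E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[5] R. Heckel, M. Tschannen, H. Bölcskei. Dimensionality-reduced subspace clustering. arXiv:1507.07105.

[6] M. Tschannen, H. Bölcskei. Noisy subspace clustering via matching pursuits. *IEEE Trans. Inf. Theory*, 2018.

[7] D. P. Robinson, R. Vidal, C. You. Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: theoretical analysis. arXiv:1912.13091.

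[8] D. Park, C. Caramanis, S. Sanghavi. Greedy subspace clustering. *NIPS*, 2014. arXiv:1410.8864.

[9] J. A. Tropp, A. C. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2007.

[10] A. K. Fletcher, S. Rangan. Orthogonal matching pursuit: a Brownian motion analysis. arXiv:1105.5853.

[11] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory*, 2011.

[12] J. Wang, B. Shim. Exact recovery of sparse signals via orthogonal matching pursuit: how many iterations do we need? arXiv:1211.4293.

[13] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms*, 2003.

[14] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] J. Chen, H. Rubin. Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.*, 1986.

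[16] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.
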